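\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
A Vertex Separator Characterization of Perfect Mobile Attacks in Generic Distributed Control Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies integrity attacks on a linear distributed control system of $n$ scalar agents with self loops and dedicated sensors. Weerakkody, Liu, Son, and Sinopoli showed that, for almost all weights, no fixed set of $p$ nodes can mount a perfect attack if and only if $\kappa\ge p$, where $\kappa$ is the size of a smallest vertex separator between an agent and the detector. We drop the assumption that the set is fixed and let the adversary choose $p$ new nodes at every time step. For almost all constant weights we obtain three exact thresholds. Perfect attacks of finite duration are impossible if and only if $\kappa\ge p$, which implies the earlier theorem. All perfect attacks are impossible if and only if $\kappa\ge p+1$, and every attack then changes the residue within $n(n+1)/2$ steps. Attacks can be identified if and only if $\kappa\ge 2p+1$. The proof follows the degree of a rational vector space along a line of weight matrices. Minimal networks and examples are also given.
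\end{abstract}

\section{Introduction}
A Distributed Control System (DCS) consists of agents that act on local information, typically with only a few of them measured. Power networks, vehicle platoons, and consensus protocols are of this kind. An intruder who controls several agents and sensors may be able to alter the state while leaving every measurement unchanged. Such an attack is called perfect, and no test applied to the measurements can reveal it. It therefore has to be excluded when the network is designed.

For a fixed set of compromised nodes, the role of the topology is well understood. \cite{Sundaram} and \cite{PasqualettiConsensus} relate the detection and identification of malicious agents to connectivity. \cite{PasqualettiAttack} and \cite{Cam} describe perfect attacks through left invertibility and disjoint paths. Building on this, \cite{Source} proves that almost every realization resists perfect attacks from every set of $p$ nodes exactly when $\kappa\ge p$. Here $\kappa$ is the least size of a vertex separator between an agent and the detector. \cite{Journal} develops the associated design problems. \cite{ZeroDyn} treats zero dynamics attacks, where the initial state is unknown, and for networks with self loops the condition becomes $\kappa\ge p+1$. Security indices for individual actuators appear in \cite{Milosevic} and \cite{Gracy}, and \cite{Survey} surveys the area.

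These separator conditions count every node that is ever corrupted. They give no guarantee against an intruder who touches few nodes at a time but eventually visits all of them, the mobile adversary of \cite{Ostrovsky}. Attacks with changing support have been studied for given system matrices. \cite{Chang} considers state estimation when the attacked sensors vary. Closest to our setting, \cite{Poe} characterizes left invertibility under sparse inputs with changing support, using subspace arrangements and rank tests over sequences of supports. It also shows that an inverse, when one exists, has finite delay. It does not give a graph condition or a polynomial bound on that delay.

In this article, we give the graph conditions for a mobile adversary in the model of \cite{Source}, that is, with scalar agents, self loops, and dedicated sensors. The adversary may corrupt any $p$ agents and sensors at each step. For almost all constant weights we prove the following.
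\begin{enumerate}
\item The hypothesis $\kappa\ge p$ of \cite{Source} excludes every perfect mobile attack of finite duration. This implies the theorem of \cite{Source}.
\item The hypothesis $\kappa\ge p+1$ of \cite{ZeroDyn} excludes every perfect mobile attack. Moreover, for any initial state, the state deviation is bounded by a constant times the largest of $n(n+1)/2$ consecutive output deviations.
\item The hypothesis $\kappa\ge 2p+1$ allows the state and the attack to be recovered.
\end{enumerate}
Each hypothesis is also necessary. The difficulty is that the same weights are used at every step. The network unrolled in time is therefore not a structured system with independent parameters, and the usual disjoint path argument does not apply to it. In fact it can have cancellations that occur for all constant weights. We bound how long such cancellations can last by using the minimal polynomial bases of Forney \cite{Forney}. We do not know whether the quadratic window is optimal.

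Section II describes the system. Section III defines mobile attacks and recalls the static result. Section IV proves the characterization, and Section V applies it to network design. Section VI contains examples and Section VII concludes.

\section{System Model}
We use the model of \cite{Source}. The agents $\mathcal X=\{x_1,\dots,x_n\}$ and the observers $\mathcal Y=\{y_1,\dots,y_m\}$, $m\le n$, are the nodes of a directed graph $\mathcal G=(\mathcal X\cup\mathcal Y,\mathcal E)$. Throughout, every agent has a self loop. Each observer has exactly one incoming edge, from the agent it measures, and no outgoing edge. Different observers measure different agents. In normal operation
\begin{equation}
x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k),
\end{equation}
where $w(k)$ is process noise and the $0$--$1$ matrix $C$ selects the observed agents. The real matrix $A$ is a \emph{realization} of $\mathcal G$, meaning that $a_{ij}=0$ unless $(x_j,x_i)\in\mathcal E$. The entries that correspond to edges are the \emph{weights}.

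\begin{definition}
A realization is generic if its weights are algebraically independent over $\mathbb Q$.
\end{definition}

There are countably many nonzero rational polynomials, and each vanishes on a null set. Hence almost every realization is generic. We assume that $A$ is stable only where we say so.

A central detector knows $A$ and $C$. With a gain $K$, it forms an estimate $\hat x$ and a residue $z$ by
\begin{align}
z(k)&=y(k)-CA\hat x(k-1),\\
\hat x(k)&=A\hat x(k-1)+Kz(k).
\end{align}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $(t)_+=\max\{t,0\}$. We also set
\begin{equation}
L\triangleq n(n+1)/2 .
\end{equation}

\section{Attack Model}
\subsection{Attack Description}
At time $k\ge0$ the adversary adds $u(k)\in\mathbb R^n$ to the state update and $v(k)\in\mathbb R^m$ to the measurement. Let $\Delta$ denote the attacked value of a signal minus its nominal value. Then
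\begin{equation}\label{eq:dev}
\begin{aligned}
\Delta x(k+1)&=A\Delta x(k)+u(k),\\
\Delta y(k)&=C\Delta x(k)+v(k).
\end{aligned}
\end{equation}
Let $F_k\subset\mathcal X\cup\mathcal Y$ be the support of $(u(k),v(k))$.

\begin{definition}
An attack is a mobile $p$-attack if $|F_k|\le p$ for all $k$. It is a static $p$-attack if $|\bigcup_kF_k|\le p$. It is terminating if $F_k=\emptyset$ for all large $k$. It is perfect if it is not identically zero and, with $\Delta x(0)=0$, gives $\Delta z(k)=0$ for all $k$.
\end{definition}

The adversary may know the whole system and plan the sets $F_k$ in advance. Starting from $\Delta\hat x(-1)=0$, the detector satisfies
\begin{equation}\label{eq:filter}
\begin{aligned}
\Delta\hat x(k)&=A\Delta\hat x(k-1)+K\Delta z(k),\\
\Delta y(k)&=\Delta z(k)+CA\Delta\hat x(k-1).
\end{aligned}
\end{equation}
Thus $\Delta y$ and $\Delta z$ first become nonzero at the same time, and perfect attacks can equally be defined by $\Delta y\equiv0$.

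\begin{remark}
A forged or dropped message on the link $(x_j,x_i)$ changes only the update of $x_i$. Tampering with any $p$ links at each step is therefore a mobile $p$-attack.
\end{remark}

\subsection{Conditions for Static Attacks}
Following \cite{Source}, add to $\mathcal G$ a node $o$ that receives an edge from each observer. A vertex separator of $(x_i,o)$ is a set of nodes, other than $x_i$ and $o$, that meets every path from $x_i$ to $o$. Let $\kappa$ be the least size of such a separator over all agents $x_i$.

For $S\subset\mathcal X$, let $\partial S$ be the set of nodes outside $S$ that receive an edge from $S$. Then
\begin{equation}\label{eq:kappa}
\kappa=\min\{|\partial S|:\ \emptyset\ne S\subset\mathcal X\}.
\end{equation}
Indeed, $\partial S$ separates each agent of $S$ from $o$. Conversely, if $Z$ separates $x_i$ from $o$, then the set $S$ of nodes reachable from $x_i$ while avoiding $Z$ contains no observer and has $\partial S\subset Z$.

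The result we strengthen is the following.

\begin{theorem}[\cite{Source}]\label{thm:source}
Almost every realization admits no perfect static $p$-attack if and only if $\kappa\ge p$.
\end{theorem}

To compare it with ours we use a standard fact.

\begin{lemma}\label{lem:term}
If a realization admits a perfect static $p$-attack, then it admits a terminating one.
\end{lemma}
\begin{proof}
Let $G(q)$ be the transfer matrix from the compromised nodes to $\Delta y$, written in the delay variable $q$. The attack is a nonzero vector of formal power series in the kernel of $G(q)$. Rank does not change under field extension, so $G(q)$ has a nonzero kernel vector over $\mathbb R(q)$. After denominators are cleared this vector is a polynomial, and its coefficients form the required attack.
\end{proof}

\section{Vertex Separators and Mobile Attacks}
We now state the main result. Its proof does not use Theorem \ref{thm:source}.

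\begin{theorem}\label{thm:main}
Let $p\ge1$ and let $A$ be a generic realization of $\mathcal G$.
\begin{enumerate}
\item There is no terminating perfect mobile $p$-attack if and only if $\kappa\ge p$.
\item There is no perfect mobile $p$-attack if and only if $\kappa\ge p+1$. In that case there is a constant $\gamma=\gamma(A,C,p)$ such that, for every $\Delta x(0)$, every mobile $p$-attack, and every $k\ge0$,
\begin{equation}\label{eq:window}
\|\Delta x(k)\|\le\gamma\max_{0\le j<L}\|\Delta y(k+j)\|.
\end{equation}
\item Distinct mobile $p$-attacks with $\Delta x(0)=0$ always give distinct sequences $\Delta y$ if and only if $\kappa\ge2p+1$. In that case $\Delta y(k),\dots,\Delta y(k+L-1)$ determine $\Delta x(k)$, even if $\Delta x(0)$ is unknown.
\end{enumerate}
The three conditions on $\kappa$ are necessary for every realization, generic or not.
\end{theorem}

By Lemma \ref{lem:term}, part 1 implies the guarantee of Theorem \ref{thm:source}. By part 2, if $\kappa\ge p+1$, then an attack that begins at time $k_0$ changes the residue by time $k_0+L$. The property in part 3 is called left $p$-sparse invertibility in \cite{Poe}.

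The proof rests on two lemmas and a counting inequality.

\subsection{Two Algebraic Lemmas}
Let $M$ be a real $N\times n$ matrix. For a set $S$ of columns, let $\Gamma(S)$ be the set of rows with a nonzero entry in some column of $S$. For an integer $\kappa\ge1$, we call $M$ \emph{$\kappa$-expanding} if its nonzero entries are algebraically independent over $\mathbb Q$ and
\begin{equation}
|\Gamma(S)|\ge|S|+\kappa\quad\text{for all }S\ne\emptyset .
\end{equation}
Given such an $M$, fix a real matrix $M'$ with the same zero pattern such that the nonzero entries of $M$ and $M'$ together are algebraically independent over $\mathbb Q$. A subscript $F$ on a matrix means that the rows in $F$ are \emph{deleted}.

The first lemma is a transcendence degree count, a common tool for structured matrices \cite{Murota}. It shows that one spare row gives full column rank along a whole projective line of matrices.

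\begin{lemma}\label{lem:rank}
Let $M$ be $\kappa$-expanding and let $F$ be a set of rows.
\begin{enumerate}
\item[(a)] $\dim\ker M_F\le(|F|-\kappa)_+$.
\item[(b)] If $|F|\le\kappa-1$, then $\alpha M_F+\beta M'_F$ has full column rank for every $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (b). Suppose $(\alpha M_F+\beta M'_F)\xi=0$, where $\xi\in\mathbb C^n$ has support $S\ne\emptyset$. After scaling, and exchanging $M$ and $M'$ if needed, we may assume that $\alpha=1$ and that one entry of $\xi$ equals $1$.

Let $R=\Gamma(S)\setminus F$. In each row $i\in R$, mark one nonzero entry $M_{ij}$ with $j\in S$. Since $\xi_j\ne0$, equation $i$ expresses this entry rationally in terms of $\beta$, $\xi$, and the unmarked entries of $M$ and $M'$. Let $E$ be the total number of nonzero entries of the two matrices. All of them then lie in a field generated over $\mathbb Q$ by
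\[
(E-|R|)+1+(|S|-1)
\]
numbers. Algebraic independence forces $|R|\le|S|$. However, $|R|\ge|S|+\kappa-|F|\ge|S|+1$, a contradiction.

For (a), repeat the argument with $(\alpha,\beta)=(1,0)$. Now $\beta$ is not needed as a generator, so $|R|\le|S|-1$. This is impossible when $|F|\le\kappa$, so $M_F$ is then injective. Each further deleted row raises the nullity by at most one.
\end{proof}

Next let $\mathbb K=\mathbb C(s)$. The degree of a nonzero polynomial vector is the largest degree of its entries. For a subspace $W\subset\mathbb K^r$, let $h(W)$ be the least sum of degrees of a basis of $W$ made of polynomial vectors. A basis attaining $h(W)$ is called minimal. Note that $h\ge0$ and $h(\{0\})=h(\mathbb K^r)=0$.

We use the duality theorem for minimal bases \cite{Forney}. It states that
\begin{equation}\label{eq:forney}
h(W^\perp)=h(W),
\end{equation}
where $W^\perp=\{\lambda\in\mathbb K^r:\lambda^T\eta=0\text{ for all }\eta\in W\}$.

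\begin{lemma}\label{lem:degree}
Let $J,P_0,P_1\in\mathbb C^{r\times n}$ and $P=P_0+sP_1$. Let $W\subset\mathbb K^n$ and $U\subset\mathbb K^r$ be subspaces.
\begin{enumerate}
\item[(a)] $h(JW)\le h(W)$.
\item[(b)] If $W=\{\eta:P\eta\in U\}$, then $h(W)\le h(U)+n-\dim W$.
\item[(c)] If $\alpha P_0+\beta P_1$ has full column rank for all $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$, then $h(W)\le h(PW)-\dim W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The image under $J$ of a minimal basis of $W$ contains a basis of $JW$, and $J$ does not raise degrees.

(b) We have $W^\perp=P^TU^\perp$. The image under $P^T$ of a minimal basis of $U^\perp$ therefore contains a basis of $W^\perp$. This basis has $n-\dim W$ vectors, and $P^T$ raises each degree by at most one. Hence $h(W^\perp)\le h(U^\perp)+n-\dim W$. Now apply \eqref{eq:forney} to both sides.

(c) Suppose that $\eta\in\mathbb K^n$ and that $P\eta$ is a nonzero polynomial vector. If $\eta$ had a pole of order $e\ge1$ at $s_0\in\mathbb C$, then the value of $(s-s_0)^e\eta$ at $s_0$ would be a nonzero kernel vector of $P_0+s_0P_1$. So $\eta$ is a polynomial vector. Since $P_1$ is injective, $\deg P\eta=\deg\eta+1$. Finally, $P$ is injective over $\mathbb K$. The preimage of a minimal basis of $PW$ is thus a polynomial basis of $W$ with degree sum $h(PW)-\dim W$.
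\end{proof}

\subsection{A Counting Inequality}
The next result limits how long a sequence can stay nonzero in terms of the number of equations it violates.

\begin{theorem}\label{thm:count}
Let $M\in\mathbb R^{N\times n}$ be $\kappa$-expanding and let $J\in\mathbb Q^{N\times n}$. For any $\xi(0),\dots,\xi(T)\in\mathbb R^n$, put
\[
\varepsilon_k=\big(\|J\xi(k+1)-M\xi(k)\|_0-\kappa+1\big)_+ .
\]
Then
\begin{equation}\label{eq:count}
\big|\{0\le k<T:\xi(k)\ne0\}\big|\le L-1+n\sum_{k=0}^{T-1}\varepsilon_k .
\end{equation}
\end{theorem}
\begin{proof}
Let $F_k$ be the support of $J\xi(k+1)-M\xi(k)$, and let $P=M+sM'$. Define subspaces backwards in time by $W_T=\mathbb K^n$ and
\[
U_k=J_{F_k}W_{k+1},\qquad W_k=\{\eta\in\mathbb K^n:P_{F_k}\eta\in U_k\}.
\]
Write $d_k=\dim W_k$ and $h_k=h(W_k)$.

We first relate these spaces to the real sequence. The nonzero entries of $P$ are algebraically independent over $\mathbb Q$, as setting $s=0$ shows. Hence a matrix whose entries are polynomials over $\mathbb Q$ in the entries of $M$ keeps its rank when $M$ is replaced by $P$. The space $W_k$ consists of the values of $\eta(k)$ among the solutions of
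\begin{equation}\label{eq:stack}
J_{F_t}\eta(t+1)=P_{F_t}\eta(t),\qquad k\le t<T.
\end{equation}
So $d_k$ is the nullity of \eqref{eq:stack} minus its nullity once the equations $\eta(k)=0$ are added. Both nullities are the same for the real system with $M$ in place of $P$, and $\xi$ solves that system. It follows that
\begin{equation}\label{eq:transfer}
\xi(k)\ne0\ \Longrightarrow\ d_k\ge1 .
\end{equation}
Likewise $P_{F_k}$ and $M_{F_k}$ have the same nullity. Lemma \ref{lem:rank}(a) and Lemma \ref{lem:degree}(a),(b) then give
\begin{align}
d_k&\le d_{k+1}+(\varepsilon_k-1)_+,\label{eq:d}\\
h_k&\le h_{k+1}+n-d_k.\label{eq:h}
\end{align}

Define $\phi(0)=\phi(1)=0$ and $\phi(d+1)=\phi(d)+n+1-d$ for $1\le d<n$. All increments of $\phi$ lie between $0$ and $n$, and $\phi(n)=n+(n-1)+\dots+2=L-1$. Let $\Phi_k=h_k+\phi(d_k)\ge0$. We claim that
\begin{equation}\label{eq:step}
\Phi_k+\mathbf 1_{d_k\ge1}\le\Phi_{k+1}+n\varepsilon_k .
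\end{equation}
If $d_k=0$, the left side is zero and there is nothing to prove. For $d_k\ge1$ there are three cases.

\emph{Case 1: $d_k<d_{k+1}$.} Here $\phi(d_k)\le\phi(d_{k+1})-(n+1-d_k)$. Adding \eqref{eq:h} gives $\Phi_k\le\Phi_{k+1}-1$.

\emph{Case 2: $d_k\ge d_{k+1}$ and $\varepsilon_k=0$.} Here $|F_k|\le\kappa-1$, so $P_{F_k}$ is injective. It maps $W_k$ into $U_k$, and $\dim U_k\le d_{k+1}\le d_k$. Hence $d_k=d_{k+1}$ and $P_{F_k}W_k=U_k$. By Lemma \ref{lem:rank}(b), Lemma \ref{lem:degree}(c) applies to $P_{F_k}$. Together with Lemma \ref{lem:degree}(a) it yields
\[
h_k\le h(U_k)-d_k\le h_{k+1}-1 .
\]
Again $\Phi_k\le\Phi_{k+1}-1$.

\emph{Case 3: $d_k\ge d_{k+1}$ and $\varepsilon_k\ge1$.} By \eqref{eq:d}, $\phi(d_k)\le\phi(d_{k+1})+n(\varepsilon_k-1)$. By \eqref{eq:h}, $h_k\le h_{k+1}+n-1$. Hence $\Phi_k\le\Phi_{k+1}+n\varepsilon_k-1$.

This proves \eqref{eq:step}. Summing it over $0\le k<T$ and using $\Phi_0\ge0$, $\Phi_T=L-1$, and \eqref{eq:transfer}, we obtain \eqref{eq:count}.
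\end{proof}

Case 2 is the essential one. There the equations at time $k$ fail to lower the dimension of the space of hidden states, but they must then lower its degree.

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
$\Rightarrow$: Let $A$ be any realization. Choose $S\ne\emptyset$ with $|\partial S|=\kappa$ and an agent $x_j\in S$. At time $0$, inject a nonzero value at $x_j$ only. At each time $k\ge1$, attack only $\partial S$, with
\begin{align*}
u_i(k)&=-(A\Delta x(k))_i\quad\text{for }x_i\in\partial S,\\
v_i(k)&=-(C\Delta x(k))_i\quad\text{for }y_i\in\partial S .
\end{align*}
By induction $\Delta x(k)$ is supported in $S$ and $\Delta y(k)=0$, so the attack is perfect.

If $\kappa\le p-1$, this is a static $p$-attack, and Lemma \ref{lem:term} provides a terminating one. If $\kappa\le p$, it is a mobile $p$-attack. If $\kappa\le2p$, split each support into two sets of size at most $p$. This writes the attack as the difference of two distinct mobile $p$-attacks, which have the same output by linearity.

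$\Leftarrow$: Let $A$ be generic and $\kappa\ge1$. Choose a real diagonal $m\times m$ matrix $\Lambda$ whose diagonal entries, together with the weights, are algebraically independent. Set
\[
M=\begin{bmatrix}A\\ \Lambda C\end{bmatrix},\qquad J=\begin{bmatrix}I\\0\end{bmatrix}.
\]
The self loops give $\Gamma(S)=S\cup\partial S$, so $M$ is $\kappa$-expanding by \eqref{eq:kappa}. Whenever $\Delta y(k)=0$, the vector
\[
J\Delta x(k+1)-M\Delta x(k)=\begin{bmatrix}u(k)\\ \Lambda v(k)\end{bmatrix}
\]
has support $F_k$. We obtain two facts, valid for any $\Delta x(0)$.

(i) If $\Delta y(k)=0$, $|F_k|\le\kappa$, and $\Delta x(k+1)=0$, then $\Delta x(k)=0$. Indeed $M_{F_k}\Delta x(k)=0$, and Lemma \ref{lem:rank}(a) applies.

(ii) If $\Delta y(t)=0$ and $|F_t|\le\kappa-1$ for $k\le t<k+L$, then $\Delta x(k)=0$. Indeed, apply Theorem \ref{thm:count} to this window with $T=L$. All $\varepsilon_t$ vanish, so $\Delta x(t)=0$ for some $t$ in the window. Fact (i) carries this back to time $k$.

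For part 1, let $\kappa\ge p$ and consider a terminating mobile $p$-attack with $\Delta y\equiv0$. By (ii), $\Delta x(k)=0$ for all large $k$. By (i), this holds for all $k$. Then \eqref{eq:dev} gives $u\equiv0$ and $v\equiv0$.

For part 2, let $\kappa\ge p+1$. By (ii), $\Delta y\equiv0$ forces $\Delta x\equiv0$, so the attack is zero. Now fix $L$ sets of at most $p$ nodes, one for each time in a window starting at $k$. The outputs in the window depend linearly on $\Delta x(k)$ and on the attack values on these sets. By (ii), $\Delta x(k)$ vanishes on the kernel of this linear map. Hence $\Delta x(k)$ is a linear function of the outputs. That function depends on the sets but not on $k$. There are finitely many choices of sets, so \eqref{eq:window} follows.

For part 3, the difference of two mobile $p$-attacks is a mobile $2p$-attack. Both claims follow from part 2 with $2p$ in place of $p$.
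\end{proof}

\subsection{Consequences}
As in \cite{Source}, we also consider attacks on agents alone, for which $v\equiv0$. Let $\kappa_x$ be the minimum of $|\partial S|$ over nonempty sets $S$ of unobserved agents, with $\kappa_x=\infty$ if $m=n$. By the argument for \eqref{eq:kappa}, this is the least size of a set of agents that separates an unobserved agent from $o$.

\begin{corollary}\label{cor:agents}
For attacks with $v\equiv0$, Theorem \ref{thm:main} holds with $\kappa_x$ in place of $\kappa$ and with $(n-m)(n-m+1)/2+1$ in place of $L$.
\end{corollary}
\begin{proof}
If $m=n$, the output is the whole state and the claims are immediate. Let $m<n$. For a set $S$ of unobserved agents we have $\partial S\subset\mathcal X$, so the attacks in the necessity proof have $v\equiv0$.

For sufficiency, let $M$ and $J$ consist of the columns of $A$ and of $I$ indexed by the unobserved agents. Let $\xi(k)$ be the unobserved part of $\Delta x(k)$. The matrix $M$ has $n-m$ columns and is $\kappa_x$-expanding. If $\Delta y(k)=\Delta y(k+1)=0$, then the observed agents have zero deviation at both times, and $J\xi(k+1)-M\xi(k)=u(k)$. Thus (i) and (ii) hold once one further output is required to vanish. The rest of the proof is unchanged.
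\end{proof}

The bound \eqref{eq:window} also covers attacks that are only nearly perfect, in the sense that they make the state diverge while the residue deviation stays bounded \cite{Cam}. It covers process noise as well.

\begin{corollary}
Let $A$ be generic. The constants below do not depend on the attack.
\begin{enumerate}
\item If $\kappa\ge p+1$ and $A$ is stable, there is $c_1$ such that $\sup_k\|\Delta x(k)\|\le c_1\sup_k\|\Delta z(k)\|$ for every mobile $p$-attack.
\item If $\kappa\ge2p+1$, there is $c_2$ such that, under any mobile $p$-attack, the true state at time $k$ can be estimated from the outputs at times $k,\dots,k+L-1$ with error at most $c_2\max_{0\le j<L}\|w(k+j)\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $A$ is stable, \eqref{eq:filter} is a stable system from $\Delta z$ to $\Delta y$. Combining this with \eqref{eq:window} proves the first claim.

For the second, write the stacked outputs as $Y+e$. Here $Y$ is the noiseless response to the true state and attack, and $e$ is linear in the noise in the window. The noiseless responses to all states and all mobile $p$-attacks form a finite union of subspaces. Choose a state and an attack whose response $\tilde Y$ is nearest to $Y+e$. Then $\|\tilde Y-Y\|\le2\|e\|$. Apply \eqref{eq:window}, with $2p$ in place of $p$, to the difference.
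\end{proof}

This estimator searches over supports, and we make no claim about its efficiency.

\begin{remark}
Parts 2 and 3 of Theorem \ref{thm:main} do not need transcendental weights. For each of the finitely many support sequences of length $L$, fact (ii) is an equality between the ranks of two matrices that are polynomial in the weights. All these ranks take their generic values outside the zero set of one nonzero polynomial. The conclusions therefore hold on an open dense set of realizations, which includes rational ones.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} also holds for almost all weights in two common constrained families.

Suppose first that links between agents are bidirectional and $A$ is symmetric. Take the agent block of $M'$ symmetric too, with all distinct parameters algebraically independent. In the proof of Lemma \ref{lem:rank}, mark the diagonal entry in each row $i\in R\cap S$. Every other marked entry has exactly one endpoint in $S$. The marked parameters are then distinct, and each occurs only in its own equation. The lemma and the subsequent proofs go through unchanged.

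Suppose next that the agent graph is strongly connected, and consider row stochastic realizations $\bar A$ with positive weights. By the Perron--Frobenius theorem, a generic realization with positive weights can be written as $\rho D\bar A_0D^{-1}$, with $\bar A_0$ row stochastic, $\rho>0$, and $D$ positive diagonal. Fix this $\rho$ and $D$. For each nonzero rational polynomial $f$ in the weights, $f(\rho D\bar AD^{-1})$ is a polynomial in $\bar A$ that is nonzero at $\bar A_0$. Hence $\rho D\bar AD^{-1}$ is generic for almost every row stochastic $\bar A$. The substitution $\Delta x(k)\mapsto\rho^kD\Delta x(k)$ preserves the supports of states, attacks, and outputs, so (i) and (ii) pass to $\bar A$.
\end{remark}

\begin{remark}\label{rem:gap}
The window in \eqref{eq:window} cannot be shorter than $n$ in general. If $m=\kappa=p+1$, the adversary can silence $p$ observers, and the remaining one supplies a single linear equation on $\Delta x(0)$ per step. The best window that holds for all graphs thus lies between $n$ and $n(n+1)/2$.
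\end{remark}

\section{Minimal Design Against Mobile Attacks}
Theorem \ref{thm:main} turns design against a mobile adversary into a separator problem. For given $n$, $m$, and $p\ge1$, consider the following.

\noindent\textbf{Problem 1.} Minimize the number $\|A\|_0$ of edges between agents, self loops included, over all graphs $\mathcal G$ whose generic realizations admit no perfect mobile $p$-attack.

\begin{theorem}
Problem 1 is feasible if and only if $m\ge p+1$, and its optimal value is then $(p+2)n-m$. If only agents can be attacked and $m\ge p+1$, the optimal value is $n+(p+1)(n-m)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, the constraint is $\kappa\ge p+1$. Since $\partial\mathcal X=\mathcal Y$, this requires $m\ge p+1$. Each agent needs its self loop and at least $p+1$ other outgoing edges. Exactly $m$ edges end at observers, so $\|A\|_0\ge(p+2)n-m$.

To attain this bound we use the construction of \cite{Source} with $p+1$ in place of $p$. Link each observed agent to $p$ other observed agents, and each unobserved agent to $p+1$ observed agents. Every agent then has $p+1$ internally disjoint paths to $o$, so $\kappa\ge p+1$.

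For attacks on agents alone, Corollary \ref{cor:agents} requires $p+1$ outgoing edges besides the self loop at each unobserved agent. Directing all of them to observed agents gives $\kappa_x\ge p+1$, and no other links are needed.
\end{proof}

\begin{remark}
The optimum in \cite{Source} for static attacks on agents and observers is $(p+1)n-m$. When $m\ge p+1$, resisting a mobile adversary therefore costs exactly one more link per agent. The graph optimization itself is not new, since the same separator constraint arises for static zero dynamics attacks \cite{ZeroDyn}. What is new is that every network meeting this constraint, with almost any weights, also resists mobile attacks.
\end{remark}

\section{Examples: Platooning and Constant Weights}
\emph{Platooning.} Consider the platoon of \cite{Source} under attacks on agents. The last $m$ vehicles are observed, and each unobserved vehicle $x_i$ transmits to $x_{i+1},\dots,x_{i+\ell}$, where $\ell\le m<n$. In any nonempty set $S$ of unobserved vehicles, the one with the largest index has $\ell$ outgoing neighbors outside $S$. A single vehicle has exactly $\ell$, so $\kappa_x=\ell$.

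The design in \cite{Source} takes $\ell=p$. It is defeated by an adversary who moves once: first disturb an unobserved $x_i$, then occupy $x_{i+1},\dots,x_{i+p}$. By Corollary \ref{cor:agents}, with generic weights, $\ell=p+1$ excludes every perfect mobile $p$-attack, and $\ell=2p+1$ allows the attack to be identified.

\emph{Static security of a given matrix is not enough.} Let $x_3,x_4$ be observed and $x_1,x_2$ unobserved. Take $a_{11}=a_{33}=a_{44}=\tfrac12$, $a_{22}=-\tfrac12$, $a_{31}=a_{32}=a_{41}=1$, $a_{42}=-1$, and no other edges between agents. Allow attacks on one agent.

No static attack hides a nonzero initial deviation. If $x_1$ or $x_2$ is attacked, then $\Delta y\equiv0$ forces both $\Delta x_1+\Delta x_2$ and $\Delta x_1-\Delta x_2$ to vanish. If $x_3$ or $x_4$ is attacked, one of these two signals vanishes at times $0$ and $1$, which again gives $\Delta x(0)=0$. Yet $\Delta x(0)=(1,1,0,0)^T$ is hidden forever by attacking $x_3$ at even times and $x_4$ at odd times. So \eqref{eq:window} does not follow from the absence of static zero dynamics attacks on the same realization.

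\emph{Cancellations that hold for all constant weights.} Let $r\ge2$. Take unobserved agents $b_i$ and observed agents $c_i$, with indices modulo $2r$. Include the edges $(b_i,b_j)$ and $(b_i,c_j)$ whenever $i$ and $j$ have the same parity, all edges $(b_i,b_{i+1})$, and all edges $(c_i,c_j)$.

Here $\kappa=2r$. If $S$ contains some $c_i$, then for every $j$ the set $\partial S$ contains $c_j$ or its observer. If $S$ consists of agents $b_i$ of both parities, then $\partial S$ contains every $c_j$. If $S$ consists of agents $b_i$ of one parity, then $|\partial S|=(r-|S|)+|S|+r=2r$.

At time $0$, inject a vector $\xi\ne0$ on the $r$ even agents $b_i$. At each time $k\ge1$, reset to zero the deviations of all $b_i$ and $c_i$ with $i\equiv k-1\pmod 2$. Then $\Delta y\equiv0$, and the deviation on the agents $b_i$ is $H^{k-1}\xi$, where $H$ is the weighted cyclic shift along the edges $(b_i,b_{i+1})$.

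The reset of $c_0$ at an odd time $k$, or of $c_1$ at an even time $k$, is unnecessary if $\xi$ satisfies one linear condition. Since $H^{2r}$ is a multiple of the identity, the condition at time $k$ implies the one at time $k+2r$. We can choose $\xi\ne0$ to satisfy the conditions for $k=1,\dots,r-1$. The resulting perfect attack uses at most $\kappa$ nodes per step, and at most $\kappa-1$ nodes in $r-1$ of every $2r$ steps.

If the weights were redrawn independently from a continuous distribution at each step, these conditions would not repeat, and $r$ of them would almost surely force $\xi=0$. Constant weights thus create dependencies between time steps that independent weights do not have. The example also shows that the condition $|F_k|<\kappa$ in part 2 of Theorem \ref{thm:main} cannot be weakened to a time average below $\kappa$.

\section{Conclusion}
For a DCS with scalar agents, self loops, dedicated sensors, and generic constant weights, the smallest vertex separator determines the power of an adversary who corrupts $p$ freely chosen nodes per step. The thresholds $p$, $p+1$, and $2p+1$ are exact for excluding terminating perfect attacks, excluding all perfect attacks, and identifying attacks, respectively. Given at least $p+1$ observers, one additional link per agent over the minimal static design is necessary and sufficient to exclude perfect mobile attacks.

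Three questions remain open. The first is the gap in Remark \ref{rem:gap} between linear and quadratic windows. The second is how to choose weights that make the constant $\gamma$ small. The third is whether the state can be recovered efficiently at the threshold $\kappa=2p+1$.

\end{document}
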